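# When to Regularize in One-Epoch Fine-Tuning: The Optimality of Ensemble Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge penalty and a weight ensemble both pull a fine-tuned model toward its pre-trained weights. The penalty pulls a little at every step, and the ensemble pulls once at the end. We ask when the pull should be applied. We study one epoch of SGD on linear regression, when the pre-trained error is small compared with the label noise. For every dimension and spectrum, we reduce the joint choice of all learning rates and all pulls to a convex problem, up to a factor $1+o(1)$ in risk.

If the covariance has $m\ge2$ distinct nonzero eigenvalues, the solution never uses a continuous penalty. It consists of at most $m-1$ ensemble steps, and this bound is attained. For an isotropic task shift the solution obeys a *one-third law*: it always ends with an ensemble, and the weight of the pre-trained model lies strictly between $0$ and $1/3$. Both constants are sharp for every spectrum. In that case, changing only the last weight traces the whole optimal trade-off between adaptation and forgetting.

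## 1 Introduction

Averaging a fine-tuned model with its pre-trained initialization reduces forgetting, and it often improves the fine-tuning task as well (Wortsman et al., 2022). Hao et al. (2025) call the second effect *overadaptation*. They analyze it in linear regression through two parameters: a penalty $\lambda$ on the distance to the pre-trained estimator $\hat\theta_1$, and an ensemble weight $\tau$.

Inside a training loop, these parameters control the same operation, $\theta\mapsto(1-\tau)\hat\theta_1+\tau\theta$. A penalty applies it at every step with $\tau$ near one, and an ensemble applies it once. Every other timing is equally easy to implement, which raises the question:

*Among all ways of distributing the pull toward the pre-trained model over a training run, which one is best?*

We answer it for one epoch of SGD, optimizing the learning rates at the same time. Section 3 gives the motivation, Sections 4 and 5 state the results, and Section 6 outlines the proofs, which are completed in the appendices.

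### 1.1 High-level theoretical insights

The following statements concern the noise-dominated regime and covariances with $m\ge2$ distinct nonzero eigenvalues. On the fine-tuning task, we prove:

1. (Ensembles replace penalties): The optimal schedule alternates unpenalized training with at most $m-1$ ensemble steps. For the two-level spectrum of Hao et al., it trains without a penalty and ensembles at most once, at the end.
2. (The one-third law): For an isotropic shift, the final ensemble weight satisfies $2/3<\tau^*<1$. Thus no learning-rate schedule removes the need for an ensemble, but the pre-trained model never deserves a third of the weight.
3. (The size of the gain): No pull schedule improves on the best unpenalized run by more than a factor of two. One ensemble can approach this factor, even against the best constant penalty.

On forgetting, we prove:

4. (One run suffices): For an isotropic shift, every optimal compromise between adaptation and forgetting comes from the same run, with a different final weight.

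## 2 Related Works

**Model ensemble.** Wortsman et al. (2022) interpolate once after training, and Ramé et al. (2024) iterate such interpolations. The penalty toward the pre-trained weights is studied by Li et al. (2018). The closest work to ours is Hao et al. (2025), whose data model and performance criteria we adopt. They prove a gain on the fine-tuning task when the penalty is below its optimal value.

**Understanding averaging and regularization.** Under an isotropic prior, tuned ridge regression is at least as good as optimally stopped gradient flow (Ali et al., 2019). Ridge regression is an exponentially weighted average along the training path (Neu and Rosasco, 2018; Tibshirani, 2022), and our encoding of a schedule by a probability measure extends that idea. Wang et al. (2026) optimize signed averages of full-batch checkpoints. These works do not optimize the timing of regularization in one-pass SGD.

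**Optimal schedules.** Pan et al. (2022) give spectrum-dependent learning rates with guarantees up to constant factors. Li et al. (2026) and Bordelon and Mori (2026) derive optimal learning-rate schedules and rates for power-law spectra. Without a pull, the rule (3) below is the one underlying their power-decay schedules. Kahalé (2026) bounds the risk when a penalty is used only in an initial phase. We optimize over all learning-rate and penalty schedules together, for arbitrary spectra and with the sharp leading constant.

**Techniques.** Bounding the support of an optimal measure by counting the zeros of a gradient function is classical (Lindsay, 1983). Our factor-two bound is in the spirit of comparisons between averaging and selecting nested models (Peng and Yang, 2022).

## 3 Motivated by a Gap between Experiment and Theory

In the experiments of Hao et al., the learning rate and the penalty are tuned, yet ensembling still improves all three language models (their Table 1). In their theory, the improvement requires $\lambda<\lambda'$, where $\lambda'$ is the optimal penalty. At $\lambda=\lambda'$, their formula for the best ensemble weight gives exactly $1$. This is unavoidable, since tuned ridge regression is the best linear estimator of an isotropic shift.

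The theory, however, minimizes the penalized loss exactly, whereas those experiments train for one epoch. We show that seeing each sample only once can reverse the comparison between the penalty and the ensemble.

## 4 Problem Setup and Notations

**Notation.** We write $\|w\|_\Sigma^2=w^T\Sigma w$, and $\delta_t$ for the point mass at $t$. A *law* is a probability measure on the compact interval $[0,\infty]$, with $e^{-\infty}=0$. Constants in $O(\cdot)$ are universal unless an instance has been fixed.

The fine-tuning data are $\tilde y_k=\tilde x_k^T\tilde\theta+\tilde\epsilon_k$ for $k=1,\dots,n$. We assume:

1. The pairs $(\tilde x_k,\tilde\epsilon_k)$ are i.i.d. and independent of $(\tilde\theta,\hat\theta_1)$, with $\mathbb E[\tilde\epsilon_k\mid\tilde x_k]=0$ and $\mathbb E[\tilde\epsilon_k^2\mid\tilde x_k]=\sigma^2>0$.
2. With $\Sigma=\mathbb E\,\tilde x_k\tilde x_k^T$, we have $\mathbb E(w^T\tilde x_k)^4\le\kappa\|w\|_\Sigma^4$ for all $w$.
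3. The distinct nonzero eigenvalues of $\Sigma$ are $s_1>\dots>s_m$, with multiplicities $d_j$ and eigenprojections $E_j$. The shift $u=\tilde\theta-\hat\theta_1$ satisfies $c_j:=\mathbb E\|E_ju\|_2^2/d_j\in(0,\infty)$.

The shift is *isotropic* if all $c_j$ equal one number $\zeta$. We then put $\lambda'=\sigma^2/(n\zeta)$.

A *schedule* is a deterministic choice of learning rates $\eta_k\in[0,1/s_1]$ and weights $\tau_k\in[0,1]$. Starting from $\theta_0=\hat\theta_1$, it runs
$$
\theta_k=(1-\tau_k)\hat\theta_1+\tau_k\big[\theta_{k-1}-\eta_k\tilde x_k(\tilde x_k^T\theta_{k-1}-\tilde y_k)\big].\tag{1}
$$
A constant penalty, applied by a proximal step, is $\tau_k=1/(1+\lambda\eta_k)$. The usual ensemble is $\tau_n=\tau$ with all other $\tau_k=1$. Early stopping sets the last learning rates to zero. The performance measures are
$$
\mathcal L_{\rm ft}=\mathbb E\|\theta_n-\tilde\theta\|_\Sigma^2,\qquad \mathcal D=\mathbb E\|\theta_n-\hat\theta_1\|_\Sigma^2 .
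$$

**Discussion on the setting.** Condition 1 of Hao et al. is the case $m=2$, and the part of the shift that their analysis retains is isotropic. Their two covariances agree on the range of $\Sigma$, so $\mathcal D$ is the term by which their Lemma 6.1 approximates the loss on the pre-training task.

**The memory law.** Put $a_k=\prod_{i\ge k}\tau_i$, with $a_0=0$ and $a_{n+1}=1$, and put $T_k=\sum_{i>k}\eta_i$. The *memory law* of a schedule is
$$
\sum_{k=0}^n(a_{k+1}-a_k)\,\delta_{T_k}.
$$
If step $k$ reset the model with probability $1-\tau_k$, this would be the law of the learning rate accumulated since the last reset. For small steps, the correspondence is as follows, where $U$ is the sum of the learning rates and $Z$ is a standard exponential variable.

| Procedure | Memory law |
|---|---|
| No pull | $\delta_U$ |
| One final ensemble | $(1-\tau)\delta_0+\tau\delta_U$, called a *single ensemble* |
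| $k$ ensembles at different times | $k+1$ atoms |
| Constant penalty $\lambda$ | $\pi_{\lambda,U}$, the law of $\min(U,Z/\lambda)$ |

We allow $\lambda,U\in[0,\infty]$. Adding a final ensemble changes $\mu$ to $\mu^\tau:=(1-\tau)\delta_0+\tau\mu$.

## 5 Main Theorems and Interpretations

**Condition 1** (anisotropic inputs). $m\ge2$.

**Condition 2** (good pre-trained model). With $\varepsilon=\max_jc_j\cdot\operatorname{tr}\Sigma/\sigma^2$ and a sufficiently large universal constant $C$,
$$
\Delta:=C\big(\kappa\,\varepsilon^{1/4}+n^{-1/4}\log 2n\big)\le1 .
$$

**Discussion on the conditions.** For an isotropic shift, $\varepsilon$ is the excess risk of the pre-trained model divided by the irreducible risk. Neither the dimension nor the condition number appears, so the model may be arbitrarily over-parameterized. Fine-tuning can still remove almost all of the excess risk when $n$ is large.

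For a function $f$ on the spectrum, write
$$
\|f\|^2=\sum_jd_jf(s_j)^2,\qquad\|f\|_c^2=\sum_jd_js_jc_jf(s_j)^2 .
$$
Let $N(t)=\|se^{-st}\|$ and $G(t)=\int_0^tN$. Thus $G$ is the Frobenius arc length of the curve $t\mapsto e^{-t\Sigma}$. For a law $\mu$ with tail $a_\mu(t)=\mu((t,\infty])$, define
$$
r_\mu(s)=\int e^{-st}\,\mu(dt),\qquad \ell_\mu=\int G\,d\mu=\int_0^\infty a_\mu N,
$$
$$
J(\mu)=\|r_\mu\|_c^2+\frac{\sigma^2}{n}\ell_\mu^2,\qquad D(\mu)=\|1-r_\mu\|_c^2+\frac{\sigma^2}{n}\ell_\mu^2 .\tag{2}
$$
The first theorem describes the minimizer of $J$. The second shows that it is the optimal schedule for SGD.

**Theorem 5.1.** *Under Condition 1, $J$ has a unique minimizer $\mu_*$. Put $\tau^*=1-\mu_*(\{0\})$.*

1. *(ensembles replace penalties.) The law $\mu_*$ consists of at most $m$ atoms. If it has $m$ atoms, one of them is at $0$. In particular, it is a single ensemble when $m=2$. For every $m$, some instance needs $m$ atoms.*

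2. *(the one-third law.) If $c_1\le\dots\le c_m$, then $\tau^*<1$. If $c_1\ge\dots\ge c_m$, then $\tau^*>2/3$. For an isotropic shift, therefore,*
$$2/3<\tau^*<1,$$
*and the same bounds hold for every minimizer of $J$ among single ensembles.*

3. *(sharpness.) For an isotropic shift with $\lambda'\ge3s_1$, the law $\mu_*$ is a single ensemble. For every fixed spectrum, $\tau^*\to2/3$ as $\lambda'\to\infty$, and $\tau^*\to1$ as $\lambda'\to0$.*

4. *(forgetting.) If $\tau^*<1$, then $\mu_*^{1/(1+\omega)}$ minimizes $J+\omega D$ for every $\omega\ge0$.*

5. *(size of the gain.) We always have $\min_UJ(\delta_U)\le2J(\mu_*)$. There are instances with $m=2$ in which $\min_{\lambda,U}J(\pi_{\lambda,U})/J(\mu_*)$ is arbitrarily close to $2$.*

**Theorem 5.2.** *Under Conditions 1 and 2, the following hold for the iteration (1).*

1. *(optimal risk.) Every schedule has $\mathcal L_{\rm ft}\ge J(\mu_*)/(1+\Delta)$. An explicit schedule, with $\tau_k<1$ for at most $m-1$ steps, has $\mathcal L_{\rm ft}\le(1+\Delta)J(\mu_*)$. If $\mu_*$ is a single ensemble, this schedule has $\tau_k=1$ for all $k<n$.*

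2. *(optimal trade-off.) Suppose $\tau^*<1$ and $\omega\ge0$. Dividing the last weight of that schedule by $1+\omega$ minimizes $\mathcal L_{\rm ft}+\omega\mathcal D$ over all schedules, up to a factor $(1+\Delta)^2$.*

3. *(necessity.) Fix $\Sigma,\sigma,\kappa$ and the numbers $nc_j$, and let $n\to\infty$. The memory laws of any schedules whose risk is within a factor $1+o(1)$ of optimal converge weakly to $\mu_*$. The ratio of the best constant-penalty risk to the optimal risk has lower limit at least $\min_{\lambda,U}J(\pi_{\lambda,U})/J(\mu_*)$. This exceeds $1$ unless $\mu_*$ is a point mass, and so it exceeds $1$ for every isotropic shift.*

In the explicit schedule, the learning rate used when the remaining rates sum to $t$ is approximately
$$
\eta(t)=\frac{\ell_{\mu_*}}{n\,a_{\mu_*}(t)\,N(t)}.\tag{3}
$$
An intermediate ensemble with weight $\tau$ is thus accompanied by multiplying the learning rate by $\tau$.

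**Comparing with previous viewpoints.** For full-batch gradient flow with sample covariance $\Sigma$, the in-sample risk is $J$ with $\ell_\mu$ replaced by $\|1-r_\mu\|$. For an isotropic shift, that functional is minimized by $\pi_{\lambda',\infty}$, which is tuned ridge regression. So full-batch variance depends on a chord, whereas one-epoch variance depends on arc length. The two agree when $m=1$, and then the timing of the pull is irrelevant. For $m\ge2$ the curve $e^{-t\Sigma}$ bends, and the optimal law becomes discrete.

## 6 Proof Sketches

### 6.1 Excess Risks Approximation

**Lemma 6.1.** *Assume Condition 2, and put $b=\varepsilon^{1/4}+n^{-1/4}\log2n$.*

1. *Given a schedule, let $T$ have its memory law and let $\mu$ be the law of $(1+b)T$. Then $J(\mu)\le(1+\Delta)\mathcal L_{\rm ft}$ and $D(\mu)\le(1+\Delta)\mathcal D$.*

2. *Given a law $\mu$, an explicit schedule has $\mathcal L_{\rm ft}\le(1+\Delta)J(\mu)$ and $\mathcal D\le(1+\Delta)D(\mu)$. If $\mu$ consists of $k$ atoms, at most $k-1$ of its weights are below $1$. For $\tau\in(0,1]$, multiplying its last weight by $\tau$ gives such a schedule for $\mu^\tau$.*

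*Proof.* See Appendices A.1 and A.2. ∎

The variance of SGD is essentially a sum of $n$ squared lengths whose total is $\ell_\mu$. It is smallest when these lengths are equal, which gives (2) and (3). The work lies in handling large steps uniformly in the spectrum.

### 6.2 Comparison of Schedules

The functional $J$ is convex, and an optimal law is supported on the minimizers of its gradient function $\Phi$. The equation $\Phi'=0$ equates $N$ with an exponential sum. After squaring, Descartes' rule of signs bounds the number of solutions.

A covariance inequality shows that the smallest atom must be at $0$, which gives $\tau^*<1$. Comparing $\Phi$ at $0$ and at the largest atom reduces $\tau^*>2/3$ to a scalar inequality, Lemma B.2.

## 7 Conclusion and Discussion

In noise-dominated one-epoch fine-tuning, optimizing over all pulls toward the pre-trained model yields ensembles and nothing else. For an isotropic shift, the final weight can be tuned within $(2/3,1)$ if only the new task matters, and within $(1/3,1/2)$ if forgetting counts equally.

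The results have three limits. They concern linear models and plain SGD, with schedules chosen from population quantities. The approximation requires small $\varepsilon$, so it does not cover Condition 2 of Hao et al., under which $\varepsilon$ is bounded below. Finally, the factor of two is approached with an anisotropic shift. For isotropic shifts we prove that the gain is strict, but it may be small.

## A Proofs

### A.1 Excess Risk Decomposition

For a schedule, put
$$
\Pi_k(s)=\prod_{i>k}(1-\eta_is),\qquad y_k(s)=a_k\eta_ks\,\Pi_k(s)=a_k\big(\Pi_k(s)-\Pi_{k-1}(s)\big),\qquad v^2=\sum_{k=1}^ny_k^2 .
$$
Summation by parts gives
$$
\bar r:=1-\sum_{k=1}^ny_k=\sum_{k=0}^n(a_{k+1}-a_k)\Pi_k\in[0,1].
$$
Let $\xi_k=(\tilde x_k\tilde x_k^T-\Sigma)(\tilde\theta-\theta_{k-1})+\tilde\epsilon_k\tilde x_k$. Unrolling (1) yields
$$
\theta_n-\hat\theta_1=(I-\bar r(\Sigma))u+\sum_ka_k\eta_k\Pi_k(\Sigma)\xi_k .
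$$
Given $u$ and the past, $\xi_k$ is centered. By the fourth-moment assumption and Cauchy–Schwarz, its conditional covariance lies between $\sigma^2\Sigma$ and $(\sigma^2+\kappa\|\tilde\theta-\theta_{k-1}\|_\Sigma^2)\Sigma$. Hence, with $M=\max_{0\le k\le n}\mathbb E\|\theta_k-\tilde\theta\|_\Sigma^2<\infty$,
$$
\mathcal L_{\rm ft}=\|\bar r\|_c^2+V,\qquad \mathcal D=\|1-\bar r\|_c^2+V,\qquad \sigma^2\|v\|^2\le V\le(\sigma^2+\kappa M)\|v\|^2 .\tag{4}
$$
We will also use
$$
e^{-(1+b)z}\le1-z\quad(0\le z\le b\le\tfrac12),\qquad 1-e^{-(1+b)z}\le(1+b)(1-e^{-z})\quad(z,b\ge0).\tag{5}
$$

### A.2 Proof of Lemma 6.1

For large $C$, Condition 2 gives $b\le1/2$ and $\kappa\varepsilon^{1/3}\le1/2$.

**From a schedule to a law.** For an eigenvalue $s$, let $k(s)$ be the last step with $s\eta_k>b$, and put $k(s)=0$ if there is none. By (5) and the definition of $v$,
$$
e^{-(1+b)sT_k}\le\Pi_k(s)\ \text{ for }k\ge k(s),\qquad a_{k(s)}\Pi_{k(s)}(s)\le v(s)/b .\tag{6}
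$$
The atoms with $k<k(s)$ have total mass $a_{k(s)}$. Therefore $r_\mu\le\bar r+v/b$. Since $\|v\|_c^2\le\varepsilon\sigma^2\|v\|^2$ and $\varepsilon\le b^4$,
$$
\|r_\mu\|_c\le\|\bar r\|_c+b\,\sigma\|v\| .\tag{7}
$$
Also, (5) and $\Pi_k(s)\le e^{-sT_k}$ give
$$
0\le1-r_\mu\le(1+b)(1-\bar r).\tag{8}
$$

It remains to bound $\ell_\mu$. Let $(1+b)T_k\le t<(1+b)T_{k-1}$, so that $a_\mu(t)=a_k$. If $k>k(s)$, then $a_kse^{-st}\le a_ks\Pi_k(s)$. If $k\le k(s)$, then (6) gives $a_ke^{-st}\le v(s)/b$, and moreover
$$
a_k\le a_{k(s)}\le a_{k(s)}\Pi_{k(s)}(s)+\sum_{i>k(s)}y_i(s)\le3\sqrt n\,v(s)/b .
$$
Put $\Lambda=\log(3\sqrt n)\ge1$. Considering $st\le\Lambda$ and $st>\Lambda$ separately shows that $s\min(1,3\sqrt n\,e^{-st})\le\Lambda\min(s_1,1/t)$. So for all $k$ and $s$,
$$
a_\mu(t)se^{-st}\le a_ks\Pi_k(s)+\frac{\Lambda}{b}\,v(s)\min(s_1,1/t).
$$
Take the norm $\|\cdot\|$ and integrate over $t\le(1+b)T_0\le2n/s_1$. This gives
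$$
\ell_\mu\le(1+b)\sum_k\|y_k\|+\frac{\Lambda(1+\log2n)}{b}\|v\|\le(1+O(b))\sqrt n\,\|v\|,\tag{9}
$$
by Cauchy–Schwarz and $b^2\ge n^{-1/2}\log^22n$. Combining (4) with (7)–(9) proves part 1.

**From a law to a schedule.** Write $a=a_\mu$ and $\ell=\ell_\mu$. If $\ell=0$, do not train. Otherwise let $t_i\in[0,\infty]$ be the smallest point with $\int_0^{t_i}aN=i\ell/n$. Put $\bar\eta=\varepsilon^{1/3}/\operatorname{tr}\Sigma$. Let $i_*\le n$ be the largest index such that $t_i-t_{i-1}\le\bar\eta$ for all $1\le i\le i_*$.

For $1\le i\le i_*$, define step $k=n+1-i$ by
$$
\eta_k=t_i-t_{i-1},\qquad\tau_k=\frac{\mu([t_i,\infty])}{\mu([t_{i-1},\infty])}.
$$
All earlier steps have $\eta_k=0$ and $\tau_k=1$. If $T\sim\mu$, the memory law is that of $\lfloor T\rfloor$, the value of $T$ rounded down to $\{t_0,\dots,t_{i_*}\}$.

If $\mu$ is finitely supported, its largest atom is $t_n$, and each other atom produces at most one weight below $1$. Replacing $\mu$ by $\mu^\tau$ leaves the grid unchanged and multiplies $\tau_n$ by $\tau$; when $i_*=0$ the weights have no effect. This proves the structural claims.

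*Variance.* For $k=n+1-i$ we have
$$
\|y_k\|\le a_k\eta_kN(t_{i-1})\le e^{s_1\bar\eta}\int_{t_{i-1}}^{t_i}aN=e^{s_1\bar\eta}\ell/n .
$$
Thus $\|v\|^2\le e^{2s_1\bar\eta}\ell^2/n$. We also have $v(s)^2\le\bar\eta s\sum_ky_k(s)\le\bar\eta s$, and the same holds for every initial segment of the schedule. Applying (4) to these segments gives $M\le\varepsilon\sigma^2+(\sigma^2+\kappa M)\varepsilon^{1/3}$, so $M\le4\varepsilon^{1/3}\sigma^2$. Since $s_1\bar\eta\le\varepsilon^{1/3}$,
$$
V\le(1+O(\kappa\varepsilon^{1/3}))\,\sigma^2\ell^2/n .\tag{10}
$$

*Bias.* Put $\bar t=t_{i_*}+\bar\eta$. Then $\lfloor T\rfloor\ge\min(T,\bar t)-\bar\eta$, so
$$
\bar r(s)\le\mathbb Ee^{-s\lfloor T\rfloor}\le e^{s_1\bar\eta}\big(r_\mu(s)+R(s)\big),\qquad R(s)=\int_{\bar t}^\infty a(t)se^{-st}dt .\tag{11}
$$
The function $aN$ is nonincreasing, and $\int_{t_{i_*}}^{\bar t}aN\le\ell/n$ by the choice of $i_*$. Hence $aN\le\ell/(n\bar\eta)$ on $[\bar t,\infty)$. Monotonicity of $a$ also gives $R(s)^2\le2\int_{\bar t}^\infty a^2se^{-2st}dt$. Therefore
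$$
\|R\|_c^2\le2\max_jc_j\int_{\bar t}^\infty a^2N^2\le2\varepsilon^{2/3}\sigma^2\ell^2/n .\tag{12}
$$
Finally, (5) and $\lfloor T\rfloor\le T$ give $1-\bar r\le(1+s_1\bar\eta)(1-r_\mu)$. Together with (4) and (10)–(12), this proves part 2. ∎

### A.3 Optimality Conditions

For a law $\mu$, put $\beta=\sigma^2\ell_\mu/n$ and
$$
\Phi(t)=\sum_jd_js_jc_jr_\mu(s_j)e^{-s_jt}+\beta G(t).
$$
For every law $\nu$,
$$
J(\nu)-J(\mu)=2\int\Phi\,d(\nu-\mu)+\|r_\nu-r_\mu\|_c^2+\frac{\sigma^2}n(\ell_\nu-\ell_\mu)^2 .\tag{13}
$$
So $\mu$ is optimal if and only if it is supported on the minimizers of $\Phi$ in $[0,\infty]$. An optimal law exists by weak compactness. It is not $\delta_0$, for which $\Phi$ is strictly decreasing. It is not $\delta_\infty$, for which $\Phi$ is strictly increasing.

For $\mu\ne\delta_\infty$, define a probability $P_t$ and a positive function $q_t$ on the spectrum by
$$
P_t(s_j)=\frac{d_js_j^2e^{-2s_jt}}{N(t)^2},\qquad q_t(s_j)=c_jr_\mu(s_j)e^{s_jt}.
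$$
Let $Q_t$ be the probability proportional to $q_tP_t$, and let $\psi(t)=N(t)\,\mathbb E_{P_t}q_t$. Differentiation gives
$$
\Phi'=N(\beta-\psi),\qquad(\log\psi)'=-\frac{\operatorname{Cov}_{P_t}(s,q_t)}{\mathbb E_{P_t}q_t},\qquad(\log\psi)''=\operatorname{Var}_{Q_t}s-2\operatorname{Var}_{P_t}s.\tag{14}
$$
Now $r_\mu(s)e^{st}=\int e^{s(t-t')}\mu(dt')$, and $P_t$ is not a point mass. The sign of the covariance in (14) therefore gives two facts.

- **(M1)** If $c_1\le\dots\le c_m$ and $\mu([0,U))=0$, then $\psi$ is strictly increasing on $[0,U]$.
- **(M2)** If $c_1\ge\dots\ge c_m$ and $\mu((U,\infty))=0$, then $\psi$ is strictly decreasing on $[U,\infty)$.

### A.4 Uniqueness and Item 1 of Theorem 5.1

**Counting atoms.** At an optimal law, $\Phi'$ has the sign of
$$
F(t)=\beta^2\sum_jd_js_j^2e^{-2s_jt}-\Big(\sum_jd_js_j^2c_jr_\mu(s_j)e^{-s_jt}\Big)^2 .
$$
The coefficient of $e^{-(s_1+s_2)t}$ is negative, so $F\not\equiv0$. Positive coefficients can occur only at the $m$ exponents $2s_j$, which include the two extreme exponents. The coefficients therefore change sign at most $2m-2$ times, with equality only if both extreme coefficients are positive. By Lemma B.1, $\Phi'$ has at most $2m-2$ zeros.

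Suppose that $\Phi$ has $k$ minimizers, of which $e\le2$ are endpoints. Each interior minimizer is a zero of $\Phi'$, and another zero lies between any two consecutive minimizers. Thus $2k-1-e\le2m-2$, so $k\le m$.

If $k=m$ and $0$ is not a minimizer, then $\infty$ is a minimizer and there are exactly $2m-2$ sign changes. The coefficient of $e^{-2s_mt}$ is then positive. So $\Phi$ increases strictly near $\infty$, a contradiction.

**Uniqueness.** By (13), all optimal laws have the same $r_\mu(s_j)$ and $\ell_\mu$, and hence the same $\Phi$. They are supported on a common set of at most $m$ points. If two of them differed, the difference of their transforms $r_\mu$ would be a nonzero sum of at most $m$ exponentials vanishing at $s_1,\dots,s_m$. This contradicts Lemma B.1.

**Attainment.** Fix $1>h_1>\dots>h_m>0$ and let $H=\sum_jh_j$. Take $\sigma^2=n$, $d_j=1$, $s_j=\rho^j$ and $s_jc_j=H/(1-h_j)$, and let $\rho\to0$. With $f_j=s_je^{-s_jt}$,
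$$
0\le\sum_j(1-e^{-s_jt})-G(t)\le\sum_{i<l}\int_0^\infty\min(f_i,f_l)\to0 .
$$
So, writing $z_j=1-r_\mu(s_j)$, we have uniformly in $\mu$
$$
J(\mu)=\sum_j\frac{H(1-z_j)^2}{1-h_j}+\Big(\sum_jz_j\Big)^2+o(1).
$$
This quadratic is strictly convex and is minimized at $z=h$. Laws supported on $0$, $\infty$ and the points $(s_js_{j+1})^{-1/2}$ achieve $z\to h$. Hence $r_{\mu_*}(s_j)\to1-h_j$, and $\alpha_j:=s_jc_jr_{\mu_*}(s_j)\to H$.

By (14), $\psi'(t)$ has the sign of
$$
\sum_{i<l}f_if_l(s_i-s_l)(\alpha_lf_i-\alpha_if_l).
$$
Suppose that $s_jt$ has a finite positive limit for some $j<m$. The terms with $i<j$ are exponentially small in $1/\rho$. The terms with $i\ge j$ are positive and of polynomial size in $\rho$. So $\psi'(t)>0$, and $t$ cannot minimize $\Phi$.

Along a subsequence, the vector $(1-e^{-s_jt})_{j<m}$ of each atom $t$ therefore tends to one of the $m$ vectors $(1,\dots,1,0,\dots,0)$. The point $(h_j)_{j<m}$ is interior to the simplex that they span, so all $m$ are needed. ∎

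### A.5 Items 2 and 3 of Theorem 5.1

Fix $U\in(0,\infty)$. In this subsection, $\mathbb E$ is expectation under $P_U$, and $x=sU$. Put
$$
g(w)=\int_0^1e^{wz}dz\quad(w\in\mathbb R),\qquad A=\frac{G(U)}{UN(U)}=\int_0^1\sqrt{\mathbb Ee^{2xz}}\,dz .
$$
Since $x$ is not constant, $A>\mathbb Eg(x)>1$. If $\Phi'(U)=0$, then $\beta=N(U)\mathbb Eq_U$, and substitution gives
$$
\Phi(0)-\Phi(U)=UN(U)^2\,\mathbb E\big[q_U\,(g(x)-A)\big].\tag{15}
$$

**Lemma A.1.** *Suppose that $c_1\ge\dots\ge c_m$, that $\mu$ is supported on $[0,U]$, and that $\mu(\{0\})\ge1/3$. Then $\mathbb E[q_U(g(x)-A)]>0$.*

*Proof.* Choose $x_0>0$ with $g(x_0)=A$. The arithmetic–geometric mean inequality gives $2\sqrt{\mathbb Ee^{2xz}}\le\mathbb Ee^{(2x-x_0)z}+e^{x_0z}$. Integrating over $z$, we obtain
$$
\mathbb E[g(2x-x_0)-g(x_0)]\ge0 .
$$
Write $\mu=\frac13\delta_0+\frac23\nu$, where $\nu$ is a law on $[0,U]$. Then $q_U(s_j)=c_j\varrho(s_jU)$, with
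$$
\varrho(x)=\frac13\int\big(e^x+2e^{(1-t/U)x}\big)\,\nu(dt).
$$
By monotonicity, there is $c_0>0$ such that $(c_j-c_0)(g(s_jU)-g(x_0))\ge0$ for all $j$. Integrating Lemma B.2 against $\nu$ now gives
$$
\mathbb E[q_U(g(x)-A)]\ge c_0\,\mathbb E[\varrho(x)(g(x)-g(x_0))]>\frac{c_0\varrho(x_0)}2\,\mathbb E[g(2x-x_0)-g(x_0)]\ge0 .
$$
The middle inequality is strict because $x$ takes a value other than $x_0$. ∎

**The bound $\tau^*<1$.** Suppose that the smallest atom $U$ of $\mu_*$ is positive. It is finite, because $\mu_*\ne\delta_\infty$, and so $\psi(U)=\beta$. By (M1), $\Phi'>0$ on $[0,U)$. Hence $\Phi(0)<\Phi(U)$, which contradicts optimality.

**The bound $\tau^*>2/3$.** Let $U$ be the largest finite atom of $\mu_*$. Then $\Phi'(U)\ge0$, so (M2) gives $\Phi'>0$ on $(U,\infty)$. Thus $\mu_*$ has no atom at $\infty$, and $U>0$ because $\mu_*\ne\delta_0$. If $\mu_*(\{0\})\ge1/3$, then $\Phi(0)=\Phi(U)$ and $\Phi'(U)=0$. This contradicts (15) and Lemma A.1.

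**Single ensembles.** Let the shift be isotropic, and let $(1-\tau)\delta_0+\tau\delta_U$ minimize $J$ among single ensembles. As in Appendix A.3, it is neither $\delta_0$ nor $\delta_\infty$.

Suppose that $U=\infty$. Stationarity in $\tau$ gives $\Phi(0)=\Phi(\infty)$. By (M2), $\beta-\psi$ is then bounded below by a positive constant for large $t$. Hence $\Phi(\infty)-\Phi(t)$ is at least a positive multiple of $e^{-s_mt}$. When the atom moves from $\infty$ to $t$, the quadratic terms of (13) are $O(e^{-2s_mt})$. So $J$ decreases for large $t$, a contradiction.

Thus $0<U<\infty$, and stationarity in $U$ gives $\Phi'(U)=0$. If $\tau=1$, then (M1) gives $\Phi(0)<\Phi(U)$, and lowering $\tau$ decreases $J$. So $\tau<1$ and $\Phi(0)=\Phi(U)$. Now (15) and Lemma A.1 give $\tau>2/3$. This completes item 2.

**Scarce data.** Let the shift be isotropic, and let $0<U\le(\log2)/s_1$. Put $\varrho_\tau(x)=(1-\tau)e^x+\tau$. The function
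$$
\tau\mapsto\mathbb E[\varrho_\tau(x)(g(x)-A)]
$$
is affine. It is positive at $2/3$ by Lemma A.1, and it is negative at $1$. It therefore has a unique zero $\tau(U)\in(2/3,1)$, which is continuous in $U$.

Take $\mu=(1-\tau)\delta_0+\tau\delta_U$ with $\tau=\tau(U)$, and choose $\lambda'$ by
$$
1/\lambda'=\tau UA/\mathbb E\varrho_\tau(x).\tag{16}
$$
This is the equation $\Phi'(U)=0$. By (15), also $\Phi(0)=\Phi(U)$.

For $t\le U$, the ratio of any two values of $q_t$ is at most $e^{(s_1-s_m)U}<2$. Hence $\operatorname{Var}_{Q_t}s<2\operatorname{Var}_{P_t}s$, and $\psi$ is strictly log-concave on $[0,U]$ by (14). It equals $\beta$ at $U$ and, by Rolle's theorem, at some point of $(0,U)$. Together with (M2), this shows that $\Phi'$ has the sign pattern $+,-,+$. Thus $0$ and $U$ minimize $\Phi$, and $\mu=\mu_*$.

The right side of (16) is continuous in $U$ and lies in $[U/2,2U]$. Since $(\log2)/2>1/3$, every $\lambda'\ge3s_1$ arises in this way. Moreover, $U\to0$ as $\lambda'\to\infty$.

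**The two limits.** As $U\to0$,
$$
A-\mathbb Eg(x)=\int_0^1\frac{\operatorname{Var}(e^{xz})}{\sqrt{\mathbb Ee^{2xz}}+\mathbb Ee^{xz}}\,dz\sim\frac{\operatorname{Var}x}6,\qquad\operatorname{Cov}(e^x,g(x))\sim\frac{\operatorname{Var}x}2 .
$$
Therefore
$$
\frac{\tau}{1-\tau}=\frac{\operatorname{Cov}(e^x,g(x))}{A-\mathbb Eg(x)}-\mathbb Ee^x\to2,
$$
so $\tau^*\to2/3$. For the other limit,
$$
(1-\tau^*)^2\zeta\operatorname{tr}\Sigma\le J(\mu_*)\le J(\delta_\infty)=\zeta\lambda'G(\infty)^2,
$$
so $\tau^*\to1$ as $\lambda'\to0$. ∎

### A.6 Items 4 and 5 of Theorem 5.1

**Forgetting.** The functional $J+\omega D$ is convex. At a law $\mu$, its analogue of $\Phi$ is
$$
\sum_jd_js_jc_j\big[1-(1+\omega)(1-r_\mu(s_j))\big]e^{-s_jt}+(1+\omega)\frac{\sigma^2}n\ell_\mu G(t).
$$
Passing from $\mu_*$ to $\mu_*^{1/(1+\omega)}$ divides both $1-r_{\mu_*}$ and $\ell_{\mu_*}$ by $1+\omega$. At the new law, the displayed function is therefore the function $\Phi$ of $\mu_*$. The support is unchanged, since $\mu_*$ already has an atom at $0$. So the optimality condition holds.

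**The factor two.** Let $W\in(0,1)$ have distribution function $z^2/(z^2+(1-z)^2)$, which is at most $2z^2$. For a bounded nonincreasing $\phi\ge0$,
$$
\mathbb E\phi(W)^2\le\int_0^14z\,\phi(z)^2dz\le4\int_0^1\phi(z)\int_0^z\phi(z')\,dz'\,dz=2\Big(\int_0^1\phi\Big)^2 .
$$
The first inequality follows by integrating over the level sets of $\phi^2$. Since $1-W$ has the same law as $W$, the bound $\mathbb E\phi(W)^2\le2(\int\phi)^2$ also holds for nondecreasing $\phi$.

Let $T(z)$ be the quantile function of $\mu_*$. Applying the bound to $e^{-s_jT(z)}$ and to $G(T(z))$ gives $\mathbb EJ(\delta_{T(W)})\le2J(\mu_*)$.

**Sharpness.** Take
$$
(s_1,d_1,c_1)=\Big(1,\ d,\ \frac{\sigma^2}{nd}\Big),\qquad(s_2,d_2,c_2)=\Big(\frac1d,\ 1,\ \frac{\sigma^2d^2}n\Big),
$$
and let $d\to\infty$. Then $\sqrt d\,(1-e^{-t})\le G(t)\le\sqrt d+1$, and
$$
\frac{n}{\sigma^2d}J(\mu)=\frac{r_\mu(1)^2}d+r_\mu(1/d)^2+\frac{\ell_\mu^2}d\ \ge\ r_\mu(1/d)^2+(1-r_\mu(1))^2 .
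$$
For $\mu=\frac12(\delta_0+\delta_\infty)$, the left side tends to $1/2$.

For $\mu=\pi_{\lambda,U}$, we have $1-r_\mu(s)=\int_0^Use^{-(s+\lambda)t}dt$. If $\lambda\ge d^{-1/2}$ or $U\le d^{1/2}$, then $r_\mu(1/d)\ge1-d^{-1/2}$. Otherwise $1-r_\mu(1)\ge(1-e^{-\sqrt d})/(1+d^{-1/2})$. In both cases the right side is at least $1-o(1)$, uniformly in $\lambda$ and $U$. ∎

### A.7 Proof of Theorem 5.2

Items 1 and 2 follow from Lemma 6.1 and items 1 and 4 of Theorem 5.1.

In item 3, $\Delta\to0$ and $b\to0$, while $nJ$ is a fixed weakly continuous functional. By Lemma 6.1, if memory laws converge to $\mu$ along a subsequence, then $\liminf n\mathcal L_{\rm ft}\ge nJ(\mu)$ along it. Compactness and the uniqueness of $\mu_*$ give the first claim.

Next consider constant-penalty schedules with $\mathcal L_{\rm ft}=O(1/n)$. Pass to a subsequence along which $\lambda\to\lambda_\infty$ and $T_0\to U$ in $[0,\infty]$. On $[T_k,T_{k-1})$, the tail of the memory law is $\prod_{i\ge k}(1+\lambda\eta_i)^{-1}$. If $\lambda_\infty=\infty$, the tail at $t$ is at most $1/(1+\lambda t)$, so the limit is $\delta_0=\pi_{\infty,U}$.

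Otherwise, fix $R<\infty$ and $0<z\le1/2$. If the last step with $s_1\eta_k>z$ had $T_k\le R$, then
$$
y_k(s_1)\ge z\,e^{-\lambda(R+1/s_1)-2s_1R}.
$$
For large $n$, this contradicts $\sigma^2y_k(s_1)^2\le\mathcal L_{\rm ft}\to0$. So the steps with $T_k\le R$ tend to zero uniformly. The tail then converges to $e^{-\lambda_\infty t}\mathbf 1\{t<U\}$ for $t\ne U$, and the limit is $\pi_{\lambda_\infty,U}$. This proves the lower bound on the ratio.

The laws $\pi_{\lambda,U}$ form a compact family whose only finitely supported members are point masses. The bound therefore exceeds $1$ unless $\mu_*$ is a point mass. For an isotropic shift, item 2 of Theorem 5.1 excludes that case. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Descartes' rule for exponential sums; Pólya and Szegő, 1976, Part V). *Let $p_1<\dots<p_k$ be real, and let $w_1,\dots,w_k$ be nonzero reals. The number of real zeros of $\sum_iw_ie^{p_it}$ is at most the number of sign changes in $w_1,\dots,w_k$.*

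**Lemma B.2.** *Let $y\in[0,1]$, $\varrho(x)=e^x+2e^{yx}$ and $g(x)=\int_0^1e^{xz}dz$. For distinct $x,x_0\ge0$,*
$$
2\varrho(x)\big(g(x)-g(x_0)\big)>\varrho(x_0)\big(g(2x-x_0)-g(x_0)\big).
$$

*Proof.* Put $w=x-x_0$, $X=e^{x_0}$ and $Y=e^{yx_0}$. The function $\chi(z)=(e^{wz}-1)/(e^w-1)$ increases from $0$ to $1$ on $[0,1]$. We have
$$
\frac{\varrho(x)}{\varrho(x_0)}=1+(e^w-1)p,\qquad p=\frac{X+2Y\chi(y)}{X+2Y}\ge\frac13 .
$$
The difference between the two sides of the claim equals
$$
\varrho(x_0)(e^w-1)^2\int_0^1e^{x_0z}\chi(z)\big(2p-\chi(z)\big)dz .
$$
After the change of variable $z\mapsto\chi$, it suffices to prove
$$
I:=\int_0^1\chi(2p-\chi)K(\chi)\,d\chi>0,\qquad K(\chi)=e^{(x_0-w)z(\chi)} .
$$

If $w>x_0$, then $K$ is strictly decreasing, so
$$
I\ge\int_0^1\chi(\tfrac23-\chi)K\,d\chi>K(\tfrac23)\int_0^1\chi(\tfrac23-\chi)\,d\chi=0 .
$$

Otherwise $0<|w|\le x_0$, so that $X>1$ and $1\le K\le X^2$. The number $\chi(y)$ is the mass of $[0,y]$ under the density proportional to $e^{wz}$ on $[0,1]$, so it is nonincreasing in $w$. Hence $\chi(y)\ge\chi_0:=(Y-1)/(X-1)$. This gives
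$$
1-p\le\frac{2Y(1-\chi_0)}{X+2Y},\qquad Y=1+(X-1)\chi_0 .
$$

If $X\ge2$, then $Y\le X(1+\chi_0)/2$, and so $2Y(1-2\chi_0)\le X$. This means that $2p\ge1$, and therefore $I>0$.

If $1<X<2$, then $Y(1-\chi_0)\le1-\chi_0^2\le1$ and $Y\ge1$. Hence $2p\ge B:=2X/(X+2)\in(0,1)$. Splitting the integral at $B$,
$$
I\ge\frac{B^3}6-X^2\,\frac{(1-B)^2(2+B)}6=\frac{2X^2\big[2X-(2-X)^2(X+1)\big]}{3(X+2)^3}.
$$
The bracket is positive, because $(2-X)^2<1$ and $X+1<2X$. ∎
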